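# BEYOND SURROGATE ALIGNMENT: WHICH NOISE COVARIANCES PREVENT OVERTHINKING IN LOOPED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise injection has been proposed as a cure for overthinking in looped models. The supporting theory replaces the trained head by a fixed-volume metric, and under this surrogate every noise covariance aligns the task with the recurrence. We remove the surrogate and determine which covariances make extra depth harmless for every task. For a linearized loop with residual Jacobian $J$ and a fixed initial state, a constant covariance $\Sigma$ does so exactly when it satisfies detailed balance, $J\Sigma=\Sigma J^\top$. Isotropic noise and the covariance of Noise Designed Looped Models both fail unless $J$ is symmetric. An irreversibility parameter $q$ bounds the loss of signal-to-noise ratio by a factor $1+q^2$ in every dimension, and quadratic growth is unavoidable. A depth-dependent covariance can prevent overthinking exactly when every eigenvalue of $J$ satisfies $|\mathrm{Im}\,\lambda|<\beta_*|\mathrm{Re}\,\lambda|$, where $\beta_*\log\beta_*=3\pi/2$. We also treat discrete iterations and show that reversibility remains necessary for nonlinear loops with state-dependent noise.

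## 1 INTRODUCTION

A looped model overthinks when further iterations make its predictions worse (Bansal et al., 2022). This can happen even while the latent state converges. The paper introducing Noise Designed Looped Models (NDLM; Anonymous, 2026) argues that noisy training counters it. Near an attractor, noise with covariance $\Sigma$ produces a stationary covariance $P$. That paper models the trained head by a task Hessian of fixed determinant and finds it proportional to $P^{-1}$. The drift then decreases the task loss for *every* $\Sigma\succ0$. Optimizing a descent bound selects

$$\Sigma_{\rm NDLM}\propto M^{-2},\qquad J^\top M+MJ=-I. \tag{1}$$

This argument fixes one input and centers the perturbation at its attractor. An actual head must distinguish inputs with different attractors, and a shared initial state cannot be centered at all of them. Two questions remain open once the head solves a real prediction problem:

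- *Which noise covariances make additional depth harmless, whatever the task?*
- *For which recurrences does such noise exist?*

We answer both for the local dynamics used in NDLM. The obstruction we find lies in the latent state itself: a later state can be less informative about the input than an earlier one. Retraining the head cannot repair this.

We prove the following results.

- **An exact criterion.** Constant noise prevents overthinking precisely under detailed balance. Otherwise, even a logistic head trained on the stationary states performs better at some finite depths than in the limit (Theorem 1).
- **A dimension-free bound and an optimal design.** Overthinking is at most quadratic in the irreversibility of the loop (Theorem 2). Independent noise along the eigenvectors of $J$ minimizes it. The covariance (1) overthinks exactly as much as isotropic noise does for $J^\top$ (Propositions 1 and 2).
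- **A sharp limit on noise design.** A noise schedule can prevent overthinking precisely when the spectrum of $-J$ lies in an open sector of half-angle $\arctan\beta_*\approx74.66^\circ$. Beyond this sector, non-Gaussian noise with independent increments fails too (Theorem 3).
- **Extensions.** We give exact criteria for discrete iterations and a reversibility criterion for nonlinear diffusions (Theorems 4 and 5).

### 1.1 Related Work

**Overthinking in looped models.** EqR injects isotropic noise (Huang et al., 2026), and NDLM designs its covariance. Viakhirev et al. (2026) give a sufficient condition for depth safety: the remaining path length is smaller than the decoder margin. Xiao & Li (2026) show that stable loops for in-context regression can overthink by fitting label noise. To our knowledge, no earlier work gives a necessary and sufficient condition on the injected noise, or identifies recurrences that no noise schedule can repair.

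**Reversibility and information.** We compare depths in the order of Blackwell (1953), whose Gaussian form is classical (Hansen & Torgersen, 1974). The identity $J\Sigma=\Sigma J^\top$ is the standard reversibility condition for Ornstein–Uhlenbeck processes (Godrèche & Luck, 2019). Monotone decay of autocorrelations under reversibility is also standard, and it underlies the easy directions of Theorems 1 and 5. Irreversibility has been linked to overshoot (Jia et al., 2014) and to improved sensing (Dechant & Lutz, 2024). Barzon et al. (2024) compute the information carried over time by a noisy two-population network.

**Matrix analysis and spirals.** An operator whose powers all have nonnegative real part is positive semidefinite (DePrima & Richard, 1973; see also Hershkowitz & Schneider, 1986). We use this theorem, and Lemma 2 is a variant of it. The proof of Theorem 2 adapts ideas from inequalities for means of sectorial matrices (Lin & Sun, 2017; Bedrani et al., 2020). The number $\beta_*$ is already known as the threshold at which a logarithmic spiral ceases to be self-approaching (Icking et al., 1999; Durand-Cartagena & Lemenant, 2018). Our contribution there is to show that it decides the noise design problem in every dimension.

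## 2 PRELIMINARIES

**Local stochastic recurrence.** An input $x$ determines an attractor $z^\star=z^\star(x)\in\mathbb R^d$. The latent state follows

$$\mathrm dz_t=J(z_t-z^\star)\,\mathrm dt+\Sigma_t^{1/2}\,\mathrm dW_t,\qquad z_0\sim\mathcal N(0,P_0), \tag{2}$$

where $\Sigma_t\succ0$, and $z_0$, $W$ and the data are independent. The choice $P_0=0$ gives a fixed initial state. The inputs being compared share $J$ and $\Sigma_t$. This is exact for a linear loop with input injection, and it is the first-order model for nearby inputs.

**Assumption 1 (Stability).** *Every eigenvalue of $A:=-J$ has positive real part.*

This is weaker than the condition $J+J^\top\prec0$ assumed in NDLM, and it is in force whenever we use (2). Write

$$E_t=e^{-tA},\qquad U_t=I-E_t,\qquad \operatorname{Sym}X=\tfrac12(X+X^\top).$$

Given the input, $z_t\sim\mathcal N(U_tz^\star,P_t)$, where $\dot P_t=JP_t+P_tJ^\top+\Sigma_t$. For constant $\Sigma$, the limit $P$ solves $JP+PJ^\top+\Sigma=0$, and we set $z_\infty\sim\mathcal N(z^\star,P)$.

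**Tasks and overthinking.** A *task* is a joint law of $(z^\star,y)$ together with a nonnegative loss $\ell$. Its risk at depth $t$ is

$$\mathcal R_t=\inf_h\mathbb E\,\ell(h(z_t),y),$$

where the infimum runs over all heads, possibly randomized. The loop is *depth-monotone* if $\mathcal R_t\le\mathcal R_s$ for every task and all $0<s<t$. Otherwise it *overthinks*.

In the *binary task* $m\in\mathbb R^d$, the label $y=\pm1$ is uniform and $z^\star=ym$. Minimizing cross-entropy on the stationary states gives the *stationary head*

$$p(y\mid z)=\bigl(1+e^{-2y\,m^\top P^{-1}z}\bigr)^{-1}. \tag{3}$$

This head solves the inner training problem of NDLM (its Eq. (7)), averaged over inputs, with no surrogate.

**Effective noise.** The rescaled state $U_t^{-1}z_t$ equals $z^\star$ plus Gaussian noise with covariance

$$N_t=U_t^{-1}P_tU_t^{-\top}.$$

For constant noise, $N_\infty=P$.

**Lemma 1 (Comparison of Gaussian experiments; Hansen & Torgersen, 1974).** *We have $\mathcal R_t\le\mathcal R_s$ for every task if and only if $N_t\preceq N_s$. If this inequality fails, the error rate of some binary task is a witness.*

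For constant noise and $P_0=0$, define the *overthinking factor*

$$\Gamma(J,\Sigma)=\sup_{0<s<t\le\infty}\lambda_{\max}(N_s^{-1}N_t)\ \ge1.$$

It is the largest factor by which further depth can reduce a signal-to-noise ratio $m^\top N_s^{-1}m$. It also measures the breadth needed to undo the damage: averaging $n$ trajectories always matches one trajectory at any earlier depth exactly when $n\ge\Gamma$. Rescaling $\Sigma$ leaves $\Gamma$ unchanged, so a trace budget does not affect it.

## 3 MAIN RESULTS

Section 3.1 identifies the constant covariances that prevent overthinking. Section 3.2 bounds and minimizes $\Gamma$. Section 3.3 lets the covariance vary with depth, and Section 3.4 goes beyond the model (2).

### 3.1 Overthinking and detailed balance

**Theorem 1 (Detailed balance criterion).** *Let $\Sigma\succ0$ be constant and let $P_0\succeq0$.*

1. *If $J\Sigma=\Sigma J^\top$, then $\mathcal R_t\ge\mathcal R_\infty$ for every task and every $t>0$. If also $JP_0=P_0J^\top$, the loop is depth-monotone.*
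2. *If $J\Sigma\ne\Sigma J^\top$, the loop overthinks. For arbitrarily large $t$, there is a binary task with $m^\top P^{-1}m=1$ on which the stationary head has strictly smaller error rate and cross-entropy at depth $t$ than in the limit.*

In part 2 the head is frozen and is optimal for the limiting distribution. Stopping early still improves it.

The offending tasks need not be rare. If the slowest modes of $J$ are a simple nonreal pair, almost every binary task overthinks. Appendix B proves the theorem and this remark.

Detailed balance says that $\Sigma^{-1/2}J\Sigma^{1/2}$ is symmetric. Conversely, if $J=V\Lambda V^{-1}$ with $V$ real and $\Lambda$ real diagonal, then $\Sigma=VV^\top$ satisfies it. This gives the following consequence.

**Corollary 1 (Existence of safe constant noise).** *For $P_0=0$, some constant covariance makes the loop depth-monotone if and only if $J$ is diagonalizable over $\mathbb R$.*

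### 3.2 Noise covariance as control of irreversibility

A learned covariance will satisfy detailed balance only approximately. We measure the violation by the operator norm

$$q=\bigl\|\Sigma^{-1/2}(JP-PJ^\top)\Sigma^{-1/2}\bigr\|, \tag{4}$$

which vanishes exactly under detailed balance. Throughout this subsection, $\Sigma$ is constant and $P_0=0$.

**Theorem 2 (Dimension-free overthinking bound).** *There is a loop satisfying detailed balance, with the same stationary covariance, whose effective noise $\widetilde N_t$ obeys*

$$(1+q^2)^{-1/2}\,\widetilde N_t\preceq N_t\preceq(1+q^2)^{1/2}\,\widetilde N_t\qquad\text{for all }t>0.$$

*Consequently, for $0<s<t$,*

$$N_\infty\preceq\sqrt{1+q^2}\;N_s,\qquad N_t\preceq(1+q^2)\,N_s. \tag{5}$$

*In particular, $\Gamma\le1+q^2$. For each $q>0$, some planar loop with this value of $q$ has $\Gamma\ge2q^2/\pi^2$.*

One reversible loop thus tracks the given loop at all depths. The comparison does not depend on the dimension, the spread of time scales, or the conditioning of the eigenvectors.

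We next optimize the covariance. Put $\phi_t(\lambda)=\operatorname{Re}\coth(t\lambda/2)$ and $\phi_\infty=1$.

**Proposition 1 (Optimal covariance).** *For every $\Sigma\succ0$ and all $s,t\in(0,\infty]$,*

$$\lambda_{\max}(N_s^{-1}N_t)\ge\max_{\lambda\in\operatorname{spec}A}\frac{\phi_t(\lambda)}{\phi_s(\lambda)}.$$

*Suppose the columns of $V$ form an eigenbasis of $J$ that is closed under complex conjugation. Then $\Sigma=VV^*$ attains equality for all $s,t$ simultaneously.*

Taking $s<t$ shows that this covariance minimizes $\Gamma$. Taking $s=\infty$ shows that it also minimizes, at every depth, the worst ratio of the effective noise to its limit.

**Proposition 2 (NDLM noise is transposed isotropic noise).** *Let $N_t$ be the effective noise of $(J,M^{-2})$, with $M$ as in (1). Then the effective noise of $(J^\top,I)$ is $MN_tM$. Hence*

$$\Gamma(J,\Sigma_{\rm NDLM})=\Gamma(J^\top,I).$$

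By Theorem 1, each of the two noises is depth-monotone exactly when $J=J^\top$. For any random Jacobian whose law is invariant under transposition, their overthinking factors have the same distribution. The three results of this subsection are proved in Appendix C.

### 3.3 A sharp threshold for noise schedules

Corollary 1 rules out constant noise as soon as one eigenvalue is nonreal. A schedule can compensate for rotation, but only up to a point. Define

$$\beta(J)=\max_{\lambda\in\operatorname{spec}J}\frac{|\mathrm{Im}\,\lambda|}{|\mathrm{Re}\,\lambda|},\qquad \beta_*\log\beta_*=\frac{3\pi}2,\qquad\beta_*\approx3.644.$$

**Theorem 3 (Limit of noise design).** *Fix any $P_0\succeq0$.*

1. *Some continuous schedule $\Sigma_t\succ0$ makes the loop depth-monotone if and only if $\beta(J)<\beta_*$. In that case the schedule can be chosen to have a positive definite limit.*
2. *If $\beta(J)>\beta_*$, there are depths $0<s<t$, depending only on $J$, with the following property. Let $z_r=U_rz^\star+\zeta_r$ for any noise process $\zeta$ independent of the data. Suppose that $\zeta_s$ has a density and is independent of $\zeta_t-E_{t-s}\zeta_s$. Then some binary task has strictly larger Bayes error at depth $t$ than at depth $s$.*

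Part 1 depends only on the spectrum, so non-normality and Jordan blocks can always be compensated. Part 2 covers additive noise with independent increments, of any size and without moment assumptions. Above the threshold, no noise of this kind can compensate for the recurrence. Appendix D contains the proof and an explicit schedule.

### 3.4 Discrete and nonlinear loops

**Discrete iterations.** Let $T=I+J$ have spectral radius below one, and consider

$$z_{k+1}=z^\star+T(z_k-z^\star)+\Sigma_k^{1/2}\epsilon_k,\qquad z_0=0,$$

with independent standard Gaussian vectors $\epsilon_k$. Depths are now positive integers.

**Theorem 4 (Discrete loops).**

1. *A constant $\Sigma\succ0$ is depth-monotone if and only if $T\Sigma$ is symmetric positive semidefinite.*
2. *Define $q$ by (4), with $P=TPT^\top+\Sigma$. Both bounds in (5) hold at even depths. For every $q$, the first constant is attained, and the second cannot be replaced by anything smaller than $1+q^2/2$.*
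3. *Some schedule $\Sigma_k\succ0$ is depth-monotone if and only if $|\mu^k-\mu|<|\mu^k-1|$ for every eigenvalue $\mu$ of $T$ and every $k\ge2$.*

**Nonlinear dynamics.** Let the state lie on a compact connected manifold without boundary, such as the sphere produced by a normalization layer. For a reference input, let it follow any smooth elliptic diffusion, with stationary law $\pi$. The drift may be nonlinear, and the noise may be large and state-dependent.

An input $h\in\mathbb R$ adds the drift $hb$, where $b$ is a smooth vector field. Start from $z_0\sim\pi$, and let $\mathcal I_t(b)$ be the Fisher information of $z_t$ about $h$ at $h=0$.

**Theorem 5 (Nonlinear loops).** *The function $t\mapsto\mathcal I_t(b)$ is nondecreasing for every $b$ if and only if the reference diffusion is reversible. If it is not reversible, then for some $b$, some $h$ and some class probabilities, the Bayes error for distinguishing the inputs $0$ and $h$ strictly increases between two finite depths.*

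Reversible diffusions are Langevin dynamics for an energy, in the metric set by the noise. In this setting, only such energy-based loops can avoid overthinking for all ways of injecting the input. Appendices E and F prove the two theorems.

## 4 EXAMPLES

We illustrate the results with two explicit families. Both satisfy the NDLM assumption $J+J^\top\prec0$.

**A rotating mode.** Let $J=-I+\beta\Omega$, where $\Omega$ is the planar quarter-turn. Take $\Sigma=2I$ and $P_0=0$. This is both the isotropic covariance and the NDLM covariance, and the surrogate loss decreases in every direction. Here $P=I$, $q=\beta$ and

$$N_t=\frac{\sinh t}{\cosh t-\cos\beta t}\,I. \tag{6}$$

On every binary task with $\|m\|=1$, the stationary head has error $\Phi\bigl(-\sqrt{\coth(\pi/(2\beta))}\bigr)$ at depth $\pi/\beta$. Its limiting error is $\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

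| $\beta$ | Error at depth $\pi/\beta$ | Limiting error | Safe constant noise exists | Safe schedule exists |
|---|---|---|---|---|
| 2 | 10.8% | 15.9% | no | yes |
| 4 | 5.1% | 15.9% | no | no |

**A chain with real spectrum.** Large overthinking does not require complex eigenvalues. Let $S$ be the shift on $\mathbb R^d$, with $Se_i=e_{i+1}$ and $Se_d=0$, and put

$$J_d=-I+\tfrac34S+\tfrac14S^\top.$$

The covariance $\operatorname{diag}(3,3^2,\dots,3^d)$ satisfies detailed balance and so gives $\Gamma=1$, although it is badly conditioned. In contrast, Appendix C shows that

$$\Gamma(J_d,\Sigma_{\rm NDLM})=\Gamma(J_d,I)\longrightarrow\infty\qquad(d\to\infty). \tag{7}$$

## 5 CONCLUSION

Stable linear loops with a fixed initial state fall into three classes. If $J$ is diagonalizable over the reals, suitable constant noise prevents overthinking. If it is not, but $\beta(J)<\beta_*$, a schedule is needed and one exists. If $\beta(J)\ge\beta_*$, no continuous positive definite schedule works.

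These results concern the shape of the risk curve, uniformly over tasks. They do not minimize the limiting risk of a particular task, and they hold the recurrence fixed. They therefore do not contradict the empirical gains of NDLM, whose training also changes the recurrence. We ran no experiments. For nonlinear loops, we proved that reversibility is sufficient only for Fisher information from a stationary start.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A DERIVATIONS FOR THE EFFECTIVE NOISE

**Proof of Lemma 1.** If $N_t\preceq N_s$, adding independent $\mathcal N(0,N_s-N_t)$ noise to $U_t^{-1}z_t$ simulates $U_s^{-1}z_s$. Every head at depth $s$ can therefore be reproduced at depth $t$.

Otherwise, $m^\top N_t^{-1}m<m^\top N_s^{-1}m$ for some $m$. The Bayes error of this binary task at depth $r$ is $\Phi\bigl(-\sqrt{m^\top N_r^{-1}m}\bigr)$, so it is larger at $t$ than at $s$. □

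**Constant noise.** We have $P_t=P-E_tPE_t^\top+E_tP_0E_t^\top$ and

$$P-E_tPE_t^\top=U_tP+PU_t^\top-U_tPU_t^\top.$$

Since $2U_t^{-1}-I=\coth(tA/2)$, it follows that

$$N_t=\operatorname{Sym}\bigl[\coth(tA/2)P\bigr]+D_t,\qquad D_t=(e^{tA}-I)^{-1}P_0(e^{tA}-I)^{-\top}. \tag{8}$$

**Whitening.** The matrix $Z=JP-PJ^\top$ satisfies $JZ+ZJ^\top=-(J\Sigma-\Sigma J^\top)$. The Lyapunov operator is injective under Assumption 1, so detailed balance is equivalent to $Z=0$.

A linear change of coordinates acts on $J$ by similarity, and on $\Sigma,P,P_0,N_t,Z$ by congruence. It preserves detailed balance and $\Gamma$. It also preserves $q$, which is the spectral radius of $\Sigma^{-1}Z$. We may therefore *whiten*, that is, assume $P=I$. Then $\Sigma=A+A^\top$, $\|E_t\|\le1$, and detailed balance means $A=A^\top$.

**Schedules.** Put $B_t=AU_t^{-1}$. Since $\frac{\mathrm d}{\mathrm dt}U_t^{-1}=(A-B_t)U_t^{-1}$, the equation for $P_t$ is equivalent, for $t>0$, to

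$$\dot N_t=U_t^{-1}\Sigma_tU_t^{-\top}-B_tN_t-N_tB_t^\top. \tag{9}$$

## B PROOF OF THEOREM 1

**Lemma 2.** *Under Assumption 1, suppose that $\operatorname{Sym}e^{tA}\succeq-KI$ for some $K\ge0$ and all large $t$. Then $A$ is symmetric.*

*Proof.* Testing on a complex unit eigenvector gives $\operatorname{Re}e^{t\lambda}\ge-K$ for all large $t$. Since $\operatorname{Re}\lambda>0$, every eigenvalue is real.

If $A$ is not symmetric, it then has either a Jordan chain or two non-orthogonal eigenvectors with distinct eigenvalues. In both cases there is an invariant plane on which, in an orthonormal basis,

$$A=\begin{pmatrix}\lambda&b\\0&\mu\end{pmatrix},\qquad\lambda,\mu>0,\quad b\ne0.$$

The off-diagonal entry of $e^{tA}$ on this plane is $b\int_0^te^{\lambda r+\mu(t-r)}\mathrm dr$. By Jensen's inequality, its modulus is at least $|b|te^{(\lambda+\mu)t/2}$. The determinant of $\operatorname{Sym}e^{tA}+KI$ on the plane is nonnegative, so

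$$b^2t^2e^{(\lambda+\mu)t}\le4(e^{\lambda t}+K)(e^{\mu t}+K)\le4(1+K)^2e^{(\lambda+\mu)t}.$$

This fails for large $t$. □

*Proof of Theorem 1.* We whiten.

**Part 1.** Here $A$ is symmetric and positive definite. By (8), $N_t\succeq\coth(tA/2)\succeq I=N_\infty$. If $JP_0=P_0J^\top$, then $A$ and $P_0$ are diagonal in a common orthonormal basis, and both terms of (8) are nonincreasing. Lemma 1 gives both claims.

**Part 2.** Fix a large $K$. By Lemma 2, for arbitrarily large $t$ there is a unit vector $w$ with $w^\top e^{tA}w<-K$. Put

$$m=\frac{e^{tA^\top}w}{\|e^{tA^\top}w\|},\qquad r=\|E_t^\top m\|^2>0,\qquad\rho=m^\top E_tm.$$

Then $\rho=r\,w^\top e^{tA}w$, so

$$-1\le\rho<-Kr. \tag{10}$$

The margin $y\,m^\top z_t$ is Gaussian with mean $1-\rho$ and variance

$$v=1-r+m^\top E_tP_0E_t^\top m\le1+pr,\qquad p=\|P_0\|.$$

In the limit its mean and variance are both $1$. If $2K>p$, then $(1-\rho)^2>1+2Kr>v$. The error rate $\Phi(-(1-\rho)/\sqrt v)$ is therefore below the limiting Bayes error $\Phi(-1)$. In particular, the loop overthinks.

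For cross-entropy, let $f(u)=\log(1+e^{-2u})$ and $\psi(a,v)=\mathbb Ef(a+\sqrt v\,\epsilon)$, with $\epsilon$ standard normal. Since $0\le f''\le1$, we have $0\le\partial_v\psi\le\frac12$. Since $f'<0$, there is an absolute constant $\kappa>0$ with $\partial_a\psi(a,1)\le-\kappa$ on $[1,2]$. By (10),

$$\psi(1-\rho,v)\le\psi(1,1)-\kappa Kr+pr/2.$$

This is below $\psi(1,1)$ once $2\kappa K>p$. □

**Almost every task.** Suppose the eigenvalues of $A$ with smallest real part are a simple pair $a\pm ib$, with $b\ne0$. Let $\Pi$ be the spectral projection for $a+ib$. For a fixed unit vector $m$,

$$\rho=e^{-at}\bigl(2\operatorname{Re}(e^{-ibt}m^\top\Pi m)+o(1)\bigr),\qquad r=O(e^{-2at}).$$

Since $\operatorname{Tr}\Pi=1$, we have $m^\top\Pi m\neq0$ for almost every $m$. For each such $m$ and every $K$, (10) holds at arbitrarily large $t$, and the comparison of error rates applies. That comparison is unaffected by rescaling $m$.

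## C PROOFS OF THEOREM 2 AND PROPOSITIONS 1 AND 2

Fix $c=(1+q^2)^{-1/2}$. For a real matrix $X$ and a symmetric $G\succ0$, write $X\sim G$ if

$$\operatorname{Sym}X\succeq cG\qquad\text{and}\qquad\operatorname{Sym}(X^{-1})\succeq cG^{-1}.$$

The first condition guarantees that $X$ is invertible.

**Lemma 3.**

1. *The relation $\sim$ is preserved by positive scaling, inversion and addition, applied to both sides.*
2. *If $X\sim G$, then $cG\preceq\operatorname{Sym}X\preceq G/c$.*
3. *If $X=H+Y$, with $H\succ0$, $Y^\top=-Y$ and $\|H^{-1/2}YH^{-1/2}\|\le q$, then $X\sim H/c$.*

*Proof.* Scaling and inversion are immediate. Congruence by $X$ turns the second condition into $\operatorname{Sym}X\succeq cX^\top G^{-1}X$. This is equivalent to

$$u^\top Xu\ge c\,(2w^\top Xu-w^\top Gw)\qquad\text{for all }u,w, \tag{11}$$

as one sees by maximizing over $w$. Both (11) and the first condition are linear in $(X,G)$, which gives closure under addition.

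Taking $w=u/c$ in (11) gives the upper bound in part 2.

For part 3, put $\hat Y=H^{-1/2}YH^{-1/2}$. Then

$$\operatorname{Sym}(X^{-1})=H^{-1/2}(I-\hat Y^2)^{-1}H^{-1/2}\succeq c^2H^{-1}.\qquad\square$$

*Proof of Theorem 2.* We whiten. The symmetric part of $A$ is $\Sigma/2$ and its skew part is $-Z/2$. Hence $A\sim G:=\Sigma/(2c)$.

The partial fraction expansion of the hyperbolic cotangent gives

$$\coth(tA/2)=\frac2tA^{-1}+\frac4t\sum_{n\ge1}\Bigl(A+\frac{4\pi^2n^2}{t^2}A^{-1}\Bigr)^{-1},$$

and likewise for $G$. Both series converge in norm. Each partial sum is built from $A$ by the operations in Lemma 3(1). Applying Lemma 3(2), passing to the limit and using (8), we obtain

$$c\coth(tG/2)\preceq N_t\preceq c^{-1}\coth(tG/2).$$

The matrix $\widetilde N_t=\coth(tG/2)$ is the effective noise of the reversible loop with Jacobian $-G$ and covariance $2G$. It decreases to $I$, which yields (5).

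For the lower bound, use (6) with $\beta=q$, $s=\pi/\beta$ and $t=2\pi/\beta$:

$$\Gamma\ge\frac{\coth(\pi/\beta)}{\tanh(\pi/(2\beta))}\ge\frac{2\beta^2}{\pi^2}. \tag{12}$$

□

*Proof of Proposition 1.* If $w^*A=\lambda w^*$, then (8) gives $w^*N_tw=\phi_t(\lambda)\,w^*Pw$. Taking the quotient of these forms at $t$ and $s$ proves the bound.

The matrix $VV^*$ is real and positive definite. For this covariance,

$$P=V\operatorname{diag}\Bigl(\frac1{2\operatorname{Re}\lambda_i}\Bigr)V^*,\qquad N_t=V\operatorname{diag}\Bigl(\frac{\phi_t(\lambda_i)}{2\operatorname{Re}\lambda_i}\Bigr)V^*,$$

where the $\lambda_i$ are the eigenvalues of $A$. Equality follows. □

*Proof of Proposition 2.* By (1), the stationary covariance of $(J^\top,I)$ is $M$. Multiplying (1) by $M^{-1}$ on both sides shows that the stationary covariance of $(J,M^{-2})$ is $M^{-1}$. With $C_t=\coth(tA/2)$, the claim follows from (8) and

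$$\operatorname{Sym}[C_t^\top M]=\operatorname{Sym}[MC_t]=M\operatorname{Sym}[C_tM^{-1}]\,M.\qquad\square$$

*Proof of (7).* Reversing the order of the coordinates turns $J_d$ into $J_d^\top$. Proposition 2 therefore gives the equality.

Suppose $\Gamma(J_d,I)\le\gamma$ along a subsequence. Congruence by $U_sU_t$ turns $N_t\preceq\gamma N_s$ into

$$U_sP_tU_s^\top\preceq\gamma\,U_tP_sU_t^\top\qquad(0<s<t<\infty). \tag{13}$$

Identify the coordinates with intervals that exhaust $\mathbb Z$, and extend all matrices by zero. The operators $-J_d$ are uniformly bounded. They converge strongly on $\ell^2(\mathbb Z)$ to the convolution operator with symbol

$$\lambda(\omega)=1-\cos\omega-\tfrac i2\sin\omega,$$

and their transposes converge strongly to its adjoint. Hence $U_t$, $U_t^\top$ and $P_t=\int_0^tE_rE_r^\top\mathrm dr$ also converge strongly.

Inequality (13) passes to the limit, and then to the continuous symbols. For $0<\omega<\pi$ it reads $\phi_t(\lambda(\omega))\le\gamma\,\phi_s(\lambda(\omega))$. The computation (12), after rescaling time, gives $\gamma\ge2\beta^2/\pi^2$ with $\beta=\frac12\cot(\omega/2)$. This is impossible as $\omega\to0$. □

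## D PROOF OF THEOREM 3

The eigenvalues of $B_t$ are $b_t(\lambda)=\lambda/(1-e^{-t\lambda})$ for $\lambda\in\operatorname{spec}A$. They satisfy

$$\operatorname{Re}b_t(\lambda)=\frac{\mathrm d}{\mathrm dt}\log|e^{t\lambda}-1|.$$

The next lemma is the known threshold for self-approaching spirals. We include a proof for completeness.

**Lemma 4.** *Let $\lambda=a(1\pm i\beta)$ with $a>0$ and $\beta\ge0$. Then $\operatorname{Re}b_t(\lambda)>0$ for all $t>0$ if and only if $\beta<\beta_*$. If $\beta>\beta_*$, it is negative for some $t$.*

*Proof.* The case $\beta=0$ is clear. Otherwise put $u=a\beta t$. Differentiating $|e^{t\lambda}-1|^2$ shows that $\operatorname{Re}b_t(\lambda)$ has the sign of

$$g_\beta(u)=e^{u/\beta}-\cos u+\beta\sin u.$$

The value $g_\beta(3\pi/2)=e^{3\pi/(2\beta)}-\beta$ is zero for $\beta=\beta_*$ and negative for $\beta>\beta_*$.

Now let $\beta<\beta_*$. If $\sin u\ge0$, then $g_\beta(u)>0$. If $\sin u<0$, write $u=3\pi/2+x+2\pi n$ with $|x|<\pi/2$ and $n\ge0$. Then

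$$g_\beta(u)>g_{\beta_*}(3\pi/2+x)=\beta_*e^{x/\beta_*}-\sin x-\beta_*\cos x\ge\beta_*(1-\cos x)+x-\sin x.$$

The last expression is nonnegative, because $|x-\sin x|\le|x|(1-\cos x)$ and $|x|<\beta_*$. □

*Proof of Theorem 3.*

**Necessity in part 1.** Depth-monotonicity gives $\dot N_t\preceq0$. By (9), $B_tN_t+N_tB_t^\top\succ0$. Testing on a left eigenvector of $A$ gives $\operatorname{Re}b_t(\lambda)>0$ for all $t>0$. Lemma 4 yields $\beta(J)<\beta_*$.

**Sufficiency in part 1.** We first construct a common Lyapunov matrix by the standard triangular scaling argument (cf. Liberzon et al., 1999). The family $\hat B_t=\frac t{1+t}B_t$ extends continuously to $[0,\infty]$, with $\hat B_0=I$ and $\hat B_\infty=A$. By Lemma 4 and compactness, its eigenvalues have real part at least $2\gamma$ for some $\gamma>0$.

A basis that triangularizes $A$ triangularizes every $\hat B_t$. Rescaling the $j$-th basis vector by $\delta^j$, with $\delta$ small, makes the off-diagonal parts uniformly small. The resulting basis matrix $V$ satisfies

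$$\hat B_tVV^*+VV^*\hat B_t^\top\succeq2\gamma VV^*.$$

Average this with its complex conjugate, and let $Q\succ0$ be the entrywise real part of $VV^*$. Then

$$B_tQ+QB_t^\top\succeq2\gamma Q\qquad(t>0).$$

Since $tB_t\to I$ as $t\to0$, there is also a $t_0>0$ with $B_tQ+QB_t^\top\succeq Q/t$ for $t\le t_0$. Put $\varepsilon=\gamma t_0^2$ and define

$$\Sigma_t=U_t\Bigl[\Bigl(1+\frac\varepsilon t\Bigr)(B_tQ+QB_t^\top)-\frac\varepsilon{t^2}Q\Bigr]U_t^\top. \tag{14}$$

The bracket dominates $Q/t$ for $t\le t_0$ and $\gamma Q$ for $t\ge t_0$. Hence $\Sigma_t\succ0$. Its limits at $0$ and $\infty$ are $\varepsilon AQA^\top$ and $AQ+QA^\top$, both positive definite.

The function $N_t=(1+\varepsilon/t)Q$ solves (9), and $U_tN_tU_t^\top\to0$ as $t\to0$. It is therefore the effective noise when $P_0=0$, and it is strictly decreasing.

For general $P_0$, multiply (14) by a constant $\kappa$. The effective noise becomes $\kappa(1+\varepsilon/t)Q+D_t$, with $D_t$ as in (8). The matrix $t^2D_t\succeq0$ is smooth on $[0,\infty)$ and has a bounded derivative. Thus

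$$\dot D_t\preceq t^{-2}\frac{\mathrm d}{\mathrm dt}(t^2D_t)\preceq Ct^{-2}Q$$

for some $C>0$. Any $\kappa>C/\varepsilon$ makes the effective noise decreasing.

**Part 2.** By Lemma 4, there are an eigenvalue $\lambda$ of $A$ and depths $0<s<t$ with $|e^{t\lambda}-1|<|e^{s\lambda}-1|$. The real matrix

$$L=(e^{sA}-I)^{-1}(e^{tA}-I)$$

therefore has an eigenvalue of modulus below one. Choose a real $m\ne0$ with $L^nm\to0$.

Let $\Delta_r(w)$ be the total variation distance between the laws of $\zeta_r+U_rw$ and $\zeta_r-U_rw$. The Bayes error of the binary task $w$ at depth $r$ is $(1-\Delta_r(w))/2$.

Put $\eta=\zeta_t-E_{t-s}\zeta_s$. Since $U_t=E_{t-s}U_sL$,

$$\zeta_t\pm U_tw=E_{t-s}(\zeta_s\pm U_sLw)+\eta.$$

Because $\eta$ is independent of $\zeta_s$, data processing gives $\Delta_t(w)\le\Delta_s(Lw)$.

If no binary task became harder, we would have $\Delta_s(w)\le\Delta_t(w)\le\Delta_s(Lw)$ for every $w$. Iterating gives $\Delta_s(m)\le\Delta_s(L^nm)$. The right side tends to zero, because translation of a density is continuous in $L^1$. But $\Delta_s(m)>0$, since no probability law is invariant under a nonzero translation. This is a contradiction. □

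## E PROOF OF THEOREM 4

We use the following result.

**Theorem (DePrima & Richard, 1973).** *Let $X$ be a bounded operator on a complex Hilbert space. If $\operatorname{Re}\langle X^nu,u\rangle\ge0$ for all $u$ and all $n\ge1$, then $X$ is self-adjoint and positive semidefinite.*

It applies to real operators by complexification. Lemma 1 holds for the discrete loop with $U_k=I-T^k$. For constant noise we whiten, so that $\Sigma=I-TT^\top$. The derivation of (8) then gives

$$N_k=\operatorname{Sym}X_k,\qquad X_k=(I+T^k)(I-T^k)^{-1}.$$

**Part 1.** With $Z=T-T^\top$, we have $Z-TZT^\top=T\Sigma-\Sigma T^\top$. Since $T$ has spectral radius below one, $T\Sigma$ is symmetric exactly when $T$ is. In that case $T\Sigma=T(I-T^2)$. The stated condition is therefore equivalent to $T=T^\top\succeq0$, which makes $N_k$ nonincreasing.

Conversely, monotonicity gives $N_k\succeq I$, that is,

$$I-T^k(T^k)^\top\succeq(I-T^k)(I-T^k)^\top.$$

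Hence $\operatorname{Sym}T^k\succeq T^k(T^k)^\top\succeq0$ for all $k$. The cited theorem gives $T=T^\top\succeq0$.

**Part 2.** We have $U_1X_1U_1^\top=\Sigma+Z$. By congruence invariance of $q$, Lemma 3(3) gives $X_1\sim G$ for some $G\succ0$.

Let $x=(1+\tau)/(1-\tau)$. Averaging $(1+\omega\tau)/(1-\omega\tau)$ over the $k$-th roots of unity $\omega$, and pairing conjugate roots, gives

$$f_k(x):=\frac{1+\tau^k}{1-\tau^k}=\frac1k\sum_{j=0}^{k-1}\Bigl(x\sin^2\frac{\pi j}k+x^{-1}\cos^2\frac{\pi j}k\Bigr)^{-1}.$$

Since $X_k=f_k(X_1)$, Lemma 3 yields $cf_k(G)\preceq N_k\preceq c^{-1}f_k(G)$. For $x>0$ we have $|\tau|<1$, so $f_k(x)$ is nonincreasing along even $k$ and tends to $1$. This proves (5).

For sharpness, take $T=\tau\Omega$ and $\Sigma=(1-\tau^2)I$, with $0\le\tau<1$. Then $q=2\tau/(1-\tau^2)$ and

$$N_2=\frac{1-\tau^2}{1+\tau^2}\,I=\frac{I}{\sqrt{1+q^2}},\qquad N_4=\frac{1+\tau^4}{1-\tau^4}\,I=\Bigl(1+\frac{q^2}2\Bigr)N_2.$$

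**Part 3.** Put $L_k=(I-T^{k+1})^{-1}(T-T^{k+1})$. For $k\ge1$, the covariance recursion becomes

$$N_{k+1}=L_kN_kL_k^\top+U_{k+1}^{-1}\Sigma_kU_{k+1}^{-\top}.$$

Monotonicity implies $L_kN_kL_k^\top\prec N_k$, so every $L_k$ has spectral radius below one. This is the stated condition.

Conversely, assume that condition. Since $L_k\to T$, the $L_k$ are bounded and their spectral radii are uniformly below one. The triangular scaling of Appendix D gives a real $Q\succ0$ with $L_kQL_k^\top\prec Q$ for all $k$. As $L_0=0$, the schedule

$$\Sigma_k=U_{k+1}(Q-L_kQL_k^\top)U_{k+1}^\top\qquad(k\ge0)$$

gives $N_k=Q$ for all $k\ge1$. □

## F PROOF OF THEOREM 5

Let $\mathcal L$ be the reference generator and $\mathcal L^*$ its adjoint in $L^2(\pi)$. Write $\mathcal S_t=e^{t\mathcal L^*}$, and let $\operatorname{div}_\pi$ denote divergence with respect to $\pi$. The density $\rho_t^h$ of $z_t$ relative to $\pi$ solves

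$$\partial_t\rho=\mathcal L^*\rho-h\operatorname{div}_\pi(\rho b),\qquad\rho_0=1.$$

By parabolic regularity it is smooth in $h$.

Let $g$ be the smooth mean-zero solution of $\mathcal L^*g=\operatorname{div}_\pi b$. Differentiating at $h=0$ gives the score

$$\partial_h\rho_t^h\big|_{h=0}=-\int_0^t\mathcal S_r\mathcal L^*g\,\mathrm dr=g-\mathcal S_tg.$$

Hence $\mathcal I_t(b)=\|g-\mathcal S_tg\|_\pi^2$, which tends to $\|g\|_\pi^2$ because the diffusion mixes. Every smooth mean-zero $g$ arises in this way: fix a Riemannian metric, solve $\operatorname{div}_\pi\nabla u=\mathcal L^*g$, and take $b=\nabla u$.

If the diffusion is reversible, the spectral theorem writes $\mathcal I_t(b)$ as the integral of $(1-e^{-t\lambda})^2$ against a positive measure on $\lambda\ge0$. It is therefore nondecreasing.

Conversely, suppose it is nondecreasing for every $b$. Then $\|g-\mathcal S_tg\|_\pi\le\|g\|_\pi$, so $\langle g,\mathcal S_tg\rangle_\pi\ge0$ for all smooth mean-zero $g$. This extends to all of $L^2(\pi)$ by density, because $\mathcal S_t$ fixes constants and preserves means. Since $\mathcal S_t^n=\mathcal S_{nt}$, the DePrima–Richard theorem shows that every $\mathcal S_t$ is self-adjoint. This is reversibility.

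Finally, suppose the diffusion is not reversible. Then $\mathcal I_s(b)>\mathcal I_t(b)$ for some $b$ and some finite $s<t$. For $r\in\{s,t\}$,

$$2\int_0^\infty\!\!\int(\rho_r^h-a)_+\,\mathrm d\pi\,\mathrm da=\int(\rho_r^h)^2\,\mathrm d\pi=1+h^2\mathcal I_r(b)+O(h^3).$$

For small $h\ne0$, some $a>0$ therefore satisfies

$$\int(\rho_s^h-a)_+\,\mathrm d\pi>\int(\rho_t^h-a)_+\,\mathrm d\pi.$$

Give the inputs $0$ and $h$ probabilities $a/(1+a)$ and $1/(1+a)$. The Bayes error at depth $r$ is

$$\frac1{1+a}\int\min(a,\rho_r^h)\,\mathrm d\pi=\frac{1-\int(\rho_r^h-a)_+\,\mathrm d\pi}{1+a},$$

which is strictly larger at $t$ than at $s$. □
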